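\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\KL}{D_{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Generalization Rates for Extreme Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the generalization rate of XReg, the label tree
regressor of Prabhu, Kusupati, Gupta and Varma, up to universal constants.
For $N$ training points, $L$ labels and node regressors of norm at most $W$,
the existing theorem bounds the XMAD@$k$ error and the WP@$k$ regret of beam
search by $\log^{9/4}L\cdot(W^2/Np)^{1/4}$, where $p$ is the smallest
probability of reaching a node. This paper shows that the correct scale is
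$\rho=W\sqrt{L\ln(2k)/(kN)}$ through: (1) \emph{new upper bounds}, valid for
every model with small training error, of order $\rho\sqrt{\ln(e+s/k)}$ for
XMAD@$k$ and $\rho\sqrt{\ln(e+\min\{k,s/k\})}$ for regret, where $s$ bounds
the number of relevant labels per point; (2) an \emph{expected error bound} of
order $\rho$ for regularized training; and (3) \emph{lower bounds} matching
all three rates, including their logarithms. The upper bounds involve neither
$p$ nor the feature dimension. The lower bounds apply when $s\ge 8k$, $N$ and
$W$ are not too small and, for regret, $k\ge2$.
\end{abstract}

\section{Introduction}

{\bf Objective}: This paper asks how quickly the test error of the XReg
extreme regressor~\cite{xreg} falls with the size of the training set, and
answers with matching upper and lower bounds.

{\bf The existing guarantee}: XReg places the labels at the leaves of a
balanced tree, scores a label by multiplying logistic outputs along its path
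and retrieves labels by beam search. Theorem~4.3 of~\cite{xreg} states that if
each point has $s=O(\log L)$ relevant labels then, with probability
$1-\delta$, the expected XMAD@$k$ error and WP@$k$ regret are $O(B_0)$, where
\begin{equation}\label{eq:old}
B_0=\ln^2L\,\Big(\frac{W^2\ln(3L/\delta)}{Np}\Big)^{1/4}.
\end{equation}
Its proof takes the training error to be zero. The bound decays as $N^{-1/4}$,
is made vacuous by a single rarely visited node, does not improve with $k$ and
pays a factor of the tree depth for beam search.

{\bf Sharp rates}: Table~\ref{tab:rates} lists the rates proved here. They
have none of these four limitations. Whenever $B_0\le1\le W$, the new high
probability bounds replace $B_0$ by $O(B_0^2/\ln^3L)$. They also allow
positive training error and a tree learnt from the training set.

\begin{table}[h]
\centering
\caption{Rates for small training error and constant confidence, with
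$\rho=W\sqrt{L\ln(2k)/(kN)}$. Section~\ref{sec:lower} gives the range in which
the upper and lower bounds match.}
\label{tab:rates}
\smallskip
\begin{tabular}{lcc}
\toprule
 & XMAD@$k$ & WP@$k$ regret\\
\midrule
Existing bound~\cite{xreg} & $O(B_0)$ & $O(B_0)$\\
Worst model that fits the sample & $\Theta\big(\rho\sqrt{\ln(e+s/k)}\big)$
 & $\Theta\big(\rho\sqrt{\ln(e+\min\{k,s/k\})}\big)$\\
Regularized XReg, in expectation & $O(\rho)$ & $O(\rho)$\\
Every learning algorithm & $\Omega(\rho)$ & $\Omega(\rho)$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Techniques}: A node with target $z$ is charged only for the part of its
error that exceeds $\tau z(1-z)$. The uncharged parts sum to at most $\tau$
along a path of any length. A token argument shows that the same charges pay
for all the mistakes of beam search, whatever its width. The charges are then
bounded by PAC-Bayes inequalities at geometrically spaced scales, whose costs
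form a convergent series.

{\bf Contributions}: This paper: (a) improves the main theorem of~\cite{xreg}
to the optimal order for both of its metrics (Theorem~\ref{thm:main});
(b) shows that XReg with a suitable regularization constant is minimax optimal
(Theorems~\ref{thm:reg} and~\ref{thm:lower}); and (c) proves that the worst
model which fits the sample can lose a further logarithmic factor, and that
this factor differs between the two metrics (Theorem~\ref{thm:lower}).

\section{Related Work}

{\bf Label trees}: The closest work is~\cite{xreg}, whose model and metrics
are used throughout. Bounds that transfer node errors to label errors by
telescoping along a path appear in~\cite{cpt,wydmuch,plt}, and the same
identity is the starting point here. Their precision@$k$
results~\cite{wydmuch,plt} concern exact search and population losses. Zhuo et
al.~\cite{zhuo} show that beam search is exact when nodes are scored by subtree
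maxima, and that the usual tree losses are not calibrated under beam search
when regret is measured against conditional label probabilities. Here, as
in~\cite{xreg}, errors are measured against the test point's own relevance
vector, so label noise appears in the training error. Rademacher bounds for
tree retrievers are given in~\cite{dtr,twostage}, and sparse multi-label regret
bounds in~\cite{sparse}. These treat other losses and models.

{\bf Optimistic rates}: Srebro et al.~\cite{sst} prove fast rates for smooth
losses, and Reeve and Kab\'an~\cite{rk} extend them to many outputs. Applied to
the node losses, such results already suggest the exponent $N^{-1/2}$ for
exhaustive scoring, with a further factor $\log^{3/2}(NL)$ in the uniform
bound. The exponent alone is therefore not the contribution of this paper. What
is new is the exact dependence on $N,L,k$ and $s$ under beam search. A
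comparably exact result for a single halfspace is due to Larsen and
Schalburg~\cite{ls}.

{\bf Borrowed tools}: Gaussian perturbation comes from PAC-Bayes margin
bounds~\cite{lst,mcallester}, and the exponential moment used with it is
Catoni's~\cite{catoni}. Bounding a top-$k$ sum by a threshold plus excesses is
standard~\cite{ot}. The leave-one-out step in Theorem~\ref{thm:reg}
follows~\cite{zhang,sst}. The lower bounds build on the unseen-point argument
of~\cite{ehkv} and on coupon collector arguments such as that of~\cite{gkl}.

\section{Model and Metrics}

{\bf Notation}: A data point is a pair $(x,y)$ with $x\in\mathbb{R}^D$,
$\|x\|_2\le1$ and $y\in[0,1]^L$. Label $l$ is relevant if $y_l>0$. A
distribution is $s$-sparse, $s\ge1$, if every point has at most $s$ relevant
labels. The $j$th largest entry of $y$ is $y_{(j)}$, with $y_{(j)}=0$ for
$j>L$. The symbol $\E$ averages over a test point and $\Eh$ over $N$ i.i.d.\
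training points. The symbols $\lesssim$ and $\gtrsim$ hide universal constants
only, and $\sigma(f)=1/(1+e^{-f})$.

{\bf Label tree}: As in the analysis of~\cite{xreg}, there is one tree with one
label per leaf. It is taken to be a complete binary tree, so $L=2^H$ with
$H\ge1$. Other values of $L$ can be padded with labels that are never relevant.
Sums over $n$ range over non-root nodes, and $a\preceq n$ means that $a$ is a
non-root node on the path to $n$, possibly $n$ itself. Node $n$ has $m_n$
labels below it, of which $r_n$ are relevant.

Let $q_n$ be the largest relevance below $n$, except that $q_{\rm root}=1$. Let
$u_n$ be the value of $q$ at the parent of $n$. The target of node $n$ is
$z_n=q_n/u_n$, with $0/0=0$, and $v_n=z_n(1-z_n)$. A model $w=(w_n)$ predicts
\[
\hat z_n=\sigma(w_n^\top x),\qquad \hat q_n=\prod_{a\preceq n}\hat z_a,\qquad
\hat y_l=\hat q_l .
\]
It is \emph{$W$-bounded} if $\|w_n\|_2\le W$ for every $n$.

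{\bf Pointwise inference}: Let $1\le k\le P\le L$. Beam search of width $P$
starts from $\cB_0=\{\text{root}\}$. The set $\cB_h$ consists of the $P$
children of $\cB_{h-1}$ with the largest $\hat q$, or all of them if there are
fewer. Ties are broken by any fixed rule. The predicted vector $\tilde y$
equals $\hat y$ on $\cB_H$ and is zero elsewhere. The recommended set $O$
consists of the $k$ labels of $\cB_H$ with the largest $\hat y$.

{\bf Metrics}: XMAD@$k(\tilde y,y)$ is the mean of the $k$ largest values of
$|\tilde y_l-y_l|$. Define
\[
X=\text{XMAD@}k(\tilde y,y)-\frac1k\sum_{j=P+1}^{P+k}y_{(j)},\qquad
R=\frac1k\sum_{j=1}^k y_{(j)}-\frac1k\sum_{l\in O}y_l .
\]
Here $R$ is the WP@$k$ regret. The term subtracted in $X$ is the least XMAD@$k$
of any vector with at most $P$ nonzero entries. It vanishes when $P\ge s$, and
$X$ is then the XMAD@$k$ error itself. Both $X$ and $R$ lie in $[0,1]$.

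{\bf Training error}: XReg trains node $n$ on the loss
$\ell_n=u_n\KL(z_n\|\hat z_n)$, where $\KL$ is the Bernoulli divergence. Put
\[
\alpha_n=\min\{1,m_n/k\},\qquad \beta_n=\min\{1,r_n/k\}\le\alpha_n,\qquad
\cL=\sum_n\alpha_n\ell_n .
\]
The training error of a model is $\Eh\cL$. It is at most the unweighted error
$\sum_n\Eh\ell_n$, so the upper bounds below hold for that quantity too.

\section{Generalization of XReg}

This section bounds the metrics by node charges, bounds the charge of one node
and then combines the two. All proofs are in Appendix~\ref{app}.

\subsection{From Nodes to Metrics}

For $t>0$ define the charges
\[
h_t(z,\hat z)=\big(|z-\hat z|-t\,z(1-z)\big)_+,\qquad
g_n(t)=u_nh_t(z_n,\hat z_n).
\]
Given $\tau\in(0,1]$ and $\omega\ge0$, put
\[
\kappa=\frac1{2+\ln(1/\tau)},\qquad
\Psi=\tau+\sum_n\alpha_ng_n(\kappa),\qquad
\Phi_\omega=\Psi+\sum_n\beta_n\one\{u_n>\omega\}\,g_n(\tau).
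\]

\begin{lemma}\label{lem:det}
For every model, data point, $P\ge k$ and $\tau\in(0,1]$,
\[
X\le24\,\Phi_0\qquad\text{and}\qquad R\le48\,\Phi_{y_{(k)}} .
\]
Consequently $X+R\lesssim\sqrt{\cL}$.
\end{lemma}

The fine tolerance $\tau$ is needed only above relevant labels. For regret, it
is needed only at children of the root and of nodes above the best $k-1$
labels. This is why the two metrics have different rates.

\subsection{A Single Regressor}

\begin{lemma}\label{lem:node}
Let $(x,z,b)$ be random with $\|x\|_2\le1$ and $z,b\in[0,1]$. Fix $t\in(0,1]$
and $\lambda\ge1$. There is a function $Z\ge0$ of the training sample such that
$e^Z$ has mean at most $2$ and, for all $w\in\mathbb{R}^D$ and
$\hat z=\sigma(w^\top x)$,
\[
\E[b\,h_t(z,\hat z)]\lesssim
\frac{\Eh[b\,\KL(z\|\hat z)]}{t}+te^{-\lambda}\,\Eh[b\,z(1-z)]
+\frac{\lambda\|w\|_2^2}{Nt}+\frac ZN .
\]
\end{lemma}

\subsection{Pointwise Inference}

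Write
\[
\rho=W\sqrt{\frac{L\ln(2k)}{kN}},\qquad
\Lambda_X=\ln(e+s/k),\qquad \Lambda_R=\ln\big(e+\min\{k,s/k\}\big).
\]

\begin{theorem}\label{thm:main}
Fix an $s$-sparse distribution, $\epsilon\ge0$, $\delta\in(0,1)$ and $W>0$ with
$\rho\le1$. Let
\[
\Delta=\rho^2\ln^2\frac{es}{\rho}+\frac{L\ln(2k)}{kN}\ln\frac2\delta .
\]
With probability at least $1-\delta$, every $W$-bounded model with training
error at most $\epsilon$ satisfies, for every $P\ge k$,
\begin{align}
\E X&\lesssim\sqrt\epsilon+\rho\sqrt{\Lambda_X}+\Delta,\label{eq:X}\\
\E R&\lesssim\sqrt\epsilon+\rho\sqrt{\Lambda_R}+\Delta,\label{eq:R}\\
\E R&\lesssim\sqrt\epsilon+W/\sqrt N+\Delta\qquad\text{if }k=1.\label{eq:R1}
\end{align}
If $L\ln^2(2L)/N$ is added to $\Delta$, the bounds hold simultaneously for all
assignments of labels to leaves. The tree may then be learnt from the training
set.
\end{theorem}

For constant $\delta$, $W\ge1$ and $N\ge W^2L\ln^4(es)$, one has
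$\rho\le\ln^{-2}(es)$ and hence $\Delta\lesssim\rho$. The remainder can then be
dropped from \eqref{eq:X} and~\eqref{eq:R}. For $k=1$, \eqref{eq:R1} shows that
$L$ enters the regret only through terms of order $1/N$, up to logarithms.

{\bf Comparison with \eqref{eq:old}}: A point reaches at most $2s$ leaves, even
if a leaf counts as reached whenever its parent has a relevant label. Thus
$p\le2s/L$. Suppose that $s=O(\log L)$ and $B_0\le1\le W$. Then
$\rho^2\le2sW^2/(Np)=O(B_0^4/\ln^8L)$, and the two terms of the remainder that
do not involve $\rho$ are $O(B_0^4/\ln^6L)$. Both \eqref{eq:X} and \eqref{eq:R}
are therefore
\[
O\big(\sqrt\epsilon+B_0^2/\ln^3L\big),
\]
even for a learnt tree. The setting of~\cite{xreg} is $\epsilon=0$. Positive
$\epsilon$ matters because a logistic output never equals the targets $0$
and~$1$.

\subsection{Regularized Training}

XReg's own training rule avoids the factors $\Lambda_X$ and $\Lambda_R$ in
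expectation. Let
\begin{equation}\label{eq:ridge}
\hat w_n=\arg\min_{w_n}\ \|w_n\|_2^2+N\,\Eh\ell_n(w_n).
\end{equation}
This is the objective of~\cite{xreg} with its constant $C$ set to the number of
training points that reach the node. It does not require knowledge of $W$, $k$
or~$s$.

\begin{theorem}\label{thm:reg}
Fix a tree and any distribution, sparse or not. For every $W$-bounded model
$w^*$ and every $P\ge k$, the model \eqref{eq:ridge} satisfies
\[
\E_{\rm train}\E[X+R]\lesssim\sqrt{\E\cL(w^*)}+\rho .
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Suppose that
$N\ge2$, $8k\le s\le L$ and
\[
C_0\sqrt{H+s/k}\,\ln N\le W\le\sqrt{\frac{N}{L\ln(es)}} .
\]
Let $(F,\Lambda)$ be either $(X,\Lambda_X)$ with $P\ge s$, or $(R,\Lambda_R)$
with $P\ge k\ge2$. In a sufficiently large finite dimension $D$:
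\begin{enumerate}
\item[(a)] For each $\epsilon\in[N^{-2},1]$ there is an $s$-sparse distribution
for which, with probability at least $1/16$, some $W$-bounded model has
training error at most $\epsilon$ and
$\E F\gtrsim\sqrt\epsilon+\rho\sqrt\Lambda$.
\item[(b)] For every learning algorithm, tree-based or not, there is an
$s$-sparse distribution on which some $W$-bounded model has $\cL\le N^{-2}$ at
every point, while the algorithm's expected XMAD@$k$ error (if $F=X$) or WP@$k$
regret (if $F=R$) is $\gtrsim\rho$.
\end{enumerate}
\end{theorem}

In this range Theorem~\ref{thm:reg} is minimax optimal. If also
$N\ge W^2L\ln^4(es)$ and $\delta<1/16$ is constant, then \eqref{eq:X} and
\eqref{eq:R} are optimal up to constants jointly in $N,L,W,k,s$ and $\epsilon$.
For $s=O(\log L)$, the lower limit on $W$ is only of order
$\sqrt{\log L}\log N$.

Part (b) also shows that the sample complexity grows linearly in $L$. The
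polylogarithmic appearance of \eqref{eq:old} is due to the factor
$1/p\ge L/(2s)$.

\section{Conclusions}

This paper replaced the $N^{-1/4}$ guarantee for XReg by rates that are exact
up to constants, and showed that regularized XReg with beam search is minimax
optimal. Optimality was proved in the range of Section~\ref{sec:lower} only. In
particular, it is not claimed for $s<8k$, for the regret at $k=1$, for small
$W$ or for the dependence on $\delta$.

\appendix
\section{Theorems and Proofs}\label{app}

Two elementary facts are used repeatedly. First,
\begin{equation}\label{eq:hkl}
h_t(z,\hat z)\le4\KL(z\|\hat z)/t\qquad(0<t\le1).
\end{equation}
To see this, let $d=|z-\hat z|$ and $v=z(1-z)$, and assume $d>tv$, as otherwise
$h_t=0$. Then $v+d\le2d/t$. Since $a(1-a)\le v+d$ for $a$ between $z$ and
$\hat z$,
\[
\KL(z\|\hat z)=\int_z^{\hat z}\frac{a-z}{a(1-a)}\,da
\ge\frac{d^2}{2(v+d)}\ge\frac{td}4 .
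\]
Second, $u_av_a\le u_a-q_a$, and the right side telescopes along a path. Hence,
for every label $l$ and $\omega\ge0$,
\begin{equation}\label{eq:tel}
\sum_{a\preceq l}u_av_a\le1,\qquad
\sum_{a\preceq l:\ u_a\le\omega}u_av_a\le(\omega-y_l)_+ .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:det}]
Note that $\tau/2\le\kappa\le1/2$ and $\tau^{-\kappa}\le e$. Put
$G_n=\sum_{a\preceq n}g_a(\kappa)$. For numbers $\bar z_a$ indexed by a path,
\begin{equation}\label{eq:prod}
\prod_a\hat z_a-\prod_a\bar z_a
=\sum_a\Big(\prod_{a'\text{ above }a}\bar z_{a'}\Big)(\hat z_a-\bar z_a)
\Big(\prod_{a'\text{ below }a}\hat z_{a'}\Big).
\end{equation}

{\bf Node scores}: Every non-root node satisfies
\begin{equation}\label{eq:mult}
\hat q_n\le3(q_n+\tau+G_n).
\end{equation}
Let $n'$ be the first non-root node on the path to $n$ with $q_{n'}\le\tau$, or
$n$ if there is none. Then $q_{n'}\le\max\{q_n,\tau\}$, and $u_a\ge\tau$ for all
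$a\preceq n'$. Apply \eqref{eq:prod} on the path to $n'$ with
$\bar z_a=z_a^{1-\kappa}\ge z_a+\kappa v_a$. This gives
\[
\hat q_n\le\hat q_{n'}
\le q_{n'}^{1-\kappa}+\sum_{a\preceq n'}u_a^{1-\kappa}h_\kappa(z_a,\hat z_a)
\le\tau^{-\kappa}\big(\max\{q_n,\tau\}+G_n\big),
\]
which proves \eqref{eq:mult}.

{\bf Label errors}: Let $e_l=|\hat y_l-y_l|$. If $y_l=0$ then
$e_l\le3(\tau+G_l)$ by \eqref{eq:mult}. If $y_l>0$, then \eqref{eq:prod} with
$\bar z=z$ gives $e_l\le\sum_{a\preceq l}u_a|z_a-\hat z_a|$. Bound the $a$th
term by $\tau u_av_a+g_a(\tau)$ when $u_a>\omega$, and by
$\kappa u_av_a+g_a(\kappa)$ otherwise. By \eqref{eq:tel},
\[
e_l\le\tau+\tfrac12(\omega-y_l)_++G_l
+\sum_{a\preceq l}\one\{u_a>\omega\}g_a(\tau).
\]
A set $I$ of at most $k$ labels has at most $k\alpha_a$ members below $a$, and
at most $k\beta_a$ of them are relevant. Therefore
\begin{equation}\label{eq:labels}
\sum_{l\in I}e_l\le3k\Phi_\omega+\tfrac12\sum_{l\in I}(\omega-y_l)_+ .
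\end{equation}

{\bf Beam search}: For every set $U$ of at most $P$ labels there is an
injection $\pi:U\to\cB_H$, fixing $U\cap\cB_H$ pointwise, such that
\begin{equation}\label{eq:beam}
\sum_{l\in I}(\hat y_l-\hat y_{\pi(l)})\le18k\Psi
\qquad\text{for all }I\subseteq U\text{ with }|I|\le k .
\end{equation}
To construct $\pi$, place a token at the root for each $l\in U$ and call it
\emph{bound}. Step $h=1,\dots,H$ has two phases.
\begin{enumerate}
\item Every token descends. A bound token moves towards its own label. A
\emph{free} token at $n$ moves to a child $c$ with $q_c=q_n$. Such a child
exists because a free token is never at the root.
\item The tokens now outside $\cB_h$ jump, one at a time, to unoccupied nodes
of $\cB_h$, and are free from then on.
\end{enumerate}
If a jump is required then $|\cB_h|=P$, while the other tokens occupy at most
$P-1$ nodes. So the jump is possible. It cannot decrease the score $\hat q$ of
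the token's node, by the definition of $\cB_h$. A free token is alone at its
node after every step. Let $\pi(l)$ be the final position of token $l$. Bound
tokens finish at their own labels, so $\pi$ is injective. If $l\in\cB_H$ then
all its ancestors were retained, so $\pi(l)=l$.

Only free tokens contribute to \eqref{eq:beam}. When token $l$ becomes free,
its score is at least that of a node on the path to $l$, and so at least
$\hat y_l$. Say that it \emph{stalls} at the first node $n$ which it occupies,
free and at the end of a step, with $\hat q_n>6q_n$. Before stalling, a free
descent from $n$ to $c$ has $q_n\ge\hat q_n/6>0$ and $z_c=1$. It lowers the
score by
\[
\hat q_n(1-\hat z_c)\le6u_c(1-\hat z_c)=6g_c(\kappa).
\]
After stalling at $n$, the token's net loss is at most $\hat q_n$. By
\eqref{eq:mult} and $3q_n<\hat q_n/2$, this is at most $6(\tau+G_n)$.

Free tokens never share a node. Their descents therefore enter distinct nodes,
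and their stalls occur at distinct nodes. The subtree of $a$ has fewer than
$2m_a$ nodes, so it contains at most $\min\{k,2m_a\}\le2k\alpha_a$ stalls of
tokens from $I$. As $k\alpha_c\ge1$, the left side of \eqref{eq:beam} is at
most
\[
6\sum_cg_c(\kappa)+6k\tau+12k\sum_a\alpha_ag_a(\kappa)\le18k\Psi .
\]

{\bf Regret}: Let $U$ consist of $k$ most relevant labels and let
$\omega=y_{(k)}$. Labels in $U$ have $y_l\ge\omega$ and the others have
$y_l\le\omega$. Pairing $O\setminus U$ with $U\setminus O$ shows that
$\sum_{l\in O}(\omega-y_l)_+\le kR$. Also
$\sum_{l\in O}\hat y_l\ge\sum_{l\in U}\hat y_{\pi(l)}$. Thus \eqref{eq:beam}
and \eqref{eq:labels} give
\[
kR\le18k\Psi+\sum_{l\in U}e_l+\sum_{l\in O}e_l\le24k\Phi_\omega+\tfrac12kR .
\]

{\bf XMAD}: Let $U$ consist of $P$ most relevant labels. Take $k$ labels with
the largest $|\tilde y_l-y_l|$ and split them into $I_1\subseteq\cB_H$,
$I_2\subseteq U\setminus\cB_H$ and the remainder $I_3$. The error is $e_l$ on
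$I_1$ and $y_l$ on $I_2\cup I_3$. For $l\in I_2$,
\[
y_l\le y_{\pi(l)}+e_l+e_{\pi(l)}+(\hat y_l-\hat y_{\pi(l)}).
\]
Since $\pi$ is injective and fixes $U\cap\cB_H$, the set $\pi(I_2)$ lies in
$\cB_H\setminus U$. So $\pi(I_2)$ and $I_3$ are disjoint, lie outside $U$ and
have at most $k$ members together. Their relevances sum to at most
$\sum_{j=P+1}^{P+k}y_{(j)}$. Applying \eqref{eq:labels} with $\omega=0$ to
$I_1\cup I_2$ and to $\pi(I_2)$, and \eqref{eq:beam} to $I_2$, gives
$kX\le24k\Phi_0$.

Finally, \eqref{eq:hkl} and $\kappa\ge\tau/2$ give
$\Phi_\omega\le\tau+12\cL/\tau$. Optimizing over $\tau\in(0,1]$ and using
$X,R\le1$ yields $X+R\lesssim\sqrt\cL$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:node}]
Write $h_t(w)$ for $h_t(z,\sigma(w^\top x))$ and $v=z(1-z)$. Let $t_j=2^jt$ for
$0\le j\le j^*$, where $t_{j^*}\in(1/2,1]$. Define
\[
F_j(w)=b\min\{h_{t_j}(w)/t_j,\,1\}\in[0,1].
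\]
For every $t'>0$ one has $h_{t'}-h_{2t'}\le\min\{h_{t'},t'\}$. Also
$h_{t_{j^*}}\le2\min\{h_{t_{j^*}},t_{j^*}\}$, because $h\le1$. Summing gives
\begin{equation}\label{eq:layers}
b\,h_t(w)\le2\sum_jt_jF_j(w).
\end{equation}

{\bf PAC-Bayes at one scale}: Let $\nu_j=t_j/(8\sqrt{\lambda+j})$ and
$\zeta\sim\mathcal N(0,\nu_j^2I)$. Put
\[
M_j=\E_\zeta\exp\big(N(\tfrac12\E F_j(\zeta)-\Eh F_j(\zeta))\big),\qquad
Z_j=\max\{0,\ln M_j\}.
\]
Since $e^{-f}\le1-f/2$ on $[0,1]$, $M_j$ has mean at most $1$ over the sample,
and $e^{Z_j}$ has mean at most $2$. The law of $w+\zeta$ has relative entropy
$\|w\|_2^2/(2\nu_j^2)$ with respect to that of $\zeta$. The Donsker--Varadhan
inequality therefore gives, for all $w$,
\begin{equation}\label{eq:pb}
\tfrac12\E_\zeta\E F_j(w+\zeta)\le\E_\zeta\Eh F_j(w+\zeta)
+\frac{32(\lambda+j)\|w\|_2^2}{Nt_j^2}+\frac{Z_j}N .
\end{equation}

{\bf Removing the perturbation}: Fix $(x,z,b)$. The logit moves by
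$\eta=\zeta^\top x$, a centred Gaussian of variance at most $\nu_j^2$. With
probability at least $1/2$ this does not bring $\hat z$ closer to $z$. Hence
$\E_\zeta F_j(w+\zeta)\ge F_j(w)/2$.

For the other direction, let $d$ and $d'$ be the values of $|z-\hat z|$ before
and after the perturbation. From $\sigma'(f+a)\le e^{|a|}\sigma'(f)$ and
$\hat z(1-\hat z)\le v+d$ one gets $d'\le d+(v+d)(e^{|\eta|}-1)$. Rearranging,
\[
h_{t_j}(w+\zeta)\le e^{|\eta|}h_{t_j/2}(w)
+v\big((1+t_j/2)e^{|\eta|}-1-t_j\big)_+ .
\]
The last positive part is at most $\frac32|\eta|e^{|\eta|}$. It vanishes unless
$|\eta|>t_j/4$, since $\ln\frac{1+t_j}{1+t_j/2}\ge t_j/4$. That event has
probability at most $2e^{-2(\lambda+j)}$. By Cauchy--Schwarz and
$\nu_j\le1/8$, the positive part has mean $\lesssim t_je^{-\lambda-j}$.
Together with \eqref{eq:hkl}, this shows
\[
t_j\E_\zeta F_j(w+\zeta)\lesssim b\,\KL(z\|\hat z)/t_j+bv\,t_je^{-\lambda-j}.
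\]

{\bf Summing the scales}: Multiplying \eqref{eq:pb} by $t_j$ now gives
\[
t_j\E F_j(w)\lesssim2^{-j}\frac{\Eh[b\,\KL(z\|\hat z)]}t
+\Big(\frac2e\Big)^jte^{-\lambda}\Eh[bv]
+2^{-j}\frac{(\lambda+j)\|w\|_2^2}{Nt}+\frac{t_jZ_j}N .
\]
Sum over $j$, use \eqref{eq:layers} and set $Z=\frac12\sum_jt_jZ_j$. As
$\sum_jt_j\le2$, convexity shows that $e^Z$ has mean at most $2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
There are $L/m$ nodes with $m_n=m$, for $m=1,2,4,\dots,L/2$. Their weights
$\alpha_n$ sum to $L/\max\{k,m\}$. Summing separately over $m\le k$ and $m>k$,
\begin{equation}\label{eq:A}
A:=\sum_n\alpha_n\lesssim\frac{L\ln(2k)}k,\qquad
\sum_n\alpha_n\ln(ekm_n)\lesssim\frac{L\ln^2(2k)}k .
\end{equation}
In particular $W^2A/N\lesssim\rho^2$. Summing \eqref{eq:tel} over the relevant
labels gives $\sum_nr_nu_nv_n\le s$. Since $v_n>0$ forces $r_n\ge1$,
\begin{equation}\label{eq:var}
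\sum_nu_nv_n\le s,\qquad\sum_n\beta_nu_nv_n\le s/k .
\end{equation}
Fix a deterministic $\tau\in[\rho^2,1]$. All bounds below hold simultaneously
for the $W$-bounded models with training error at most $\epsilon$.

{\bf Coarse charges}: Apply Lemma~\ref{lem:node} at each node with $b=u_n$,
$t=\kappa$ and $\lambda=\ln(es/\tau)$, and call the resulting variable $Z_n$.
Sum with weights $\alpha_n$. By \eqref{eq:var},
\begin{equation}\label{eq:coarse}
\E\Psi\lesssim\tau+\frac\epsilon\kappa+\kappa\tau
+\frac{\rho^2\ln(es/\tau)}\kappa+\sum_n\frac{\alpha_nZ_n}N
\lesssim\tau+\frac\epsilon\tau+\rho^2\ln^2\frac{es}\rho
+\sum_n\frac{\alpha_nZ_n}N .
\end{equation}
The second step uses $1/\kappa\le2/\tau$, $1/\kappa\le2\ln(e/\tau)$ and
$\tau\ge\rho^2$.

{\bf Fine charges}: Let $\omega=0$ for $X$ and $\omega=y_{(k)}$ for $R$. Apply
Lemma~\ref{lem:node} at node $n$ with $t=\tau$, a parameter $\lambda_n\ge1$ and
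$b=u_n\beta_n\one\{u_n>\omega\}/\alpha_n\le u_n$. Call the resulting variable
$Z'_n$. Summing with weights $\alpha_n$ gives
\begin{equation}\label{eq:fine}
\E[\Phi_\omega-\Psi]\lesssim\frac\epsilon\tau+\tau\,\Eh V
+\frac{W^2}{N\tau}\sum_n\alpha_n\lambda_n+\sum_n\frac{\alpha_nZ'_n}N,
\end{equation}
where $V=\sum_ne^{-\lambda_n}\beta_n\one\{u_n>\omega\}u_nv_n$. There are three
useful choices.
\begin{itemize}
\item For either metric, take $\lambda_n=\Lambda_X$. Then $V\le1$ by
\eqref{eq:var}, and the third term is $\lesssim\rho^2\Lambda_X/\tau$.
\item For regret, take $\lambda_n=\ln(ekm_n)$. If $u_n>y_{(k)}$, the parent of
$n$ is the root or lies above one of the at most $k-1$ labels with
$y_l>y_{(k)}$. Each level has at most $2k$ such nodes, so
$V\le\sum_{j\ge0}2k/(ek2^j)\le2$. By \eqref{eq:A}, the third term is
$\lesssim\rho^2\ln(2k)/\tau$. The better of the first two choices gives
$\rho^2\Lambda_R/\tau$.
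\item For regret with $k=1$, only the two children of the root can have
$u_n>\omega$. Apply the lemma to these two nodes alone, with $\lambda_n=1$.
Then $V\le1$ and the third term is $\lesssim W^2/(N\tau)$.
\end{itemize}
For \eqref{eq:X}, \eqref{eq:R} and \eqref{eq:R1} respectively, take $\tau$ to be
\[
\sqrt\epsilon+\rho\sqrt{\Lambda_X},\qquad
\sqrt\epsilon+\rho\sqrt{\Lambda_R},\qquad
\sqrt\epsilon+W/\sqrt N+\rho^2 .
\]
If $\tau>1$ the claim is trivial. Otherwise Lemma~\ref{lem:det},
\eqref{eq:coarse} and \eqref{eq:fine} bound the expected metric, for every $P$,
by a constant times
\[
\tau+\rho^2\ln^2(es/\rho)+\frac1N\sum_n\alpha_n(Z_n+Z'_n).
\]

{\bf Confidence}: By convexity, $\exp\big(\sum_n\alpha_n(Z_n+Z_n')/(2A)\big)$
has mean at most $2$. Markov's inequality gives
$\sum_n\alpha_n(Z_n+Z'_n)\le2A\ln(2/\delta)$ with probability at least
$1-\delta$. This proves each of the three bounds. Replacing $\delta$ by
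$\delta/3$ makes them simultaneous.

{\bf Learnt trees}: The variables $Z_n$ and $Z'_n$ depend on the tree only
through the label sets of $n$ and of its parent. There are at most $(2L)^m$
such pairs of sets in which the parent has $m$ labels. Each variable of such a
pair exceeds $\ln(4/\delta)+m\ln(4L)$ with probability at most
$\frac\delta2(4L)^{-m}$. By a union bound, with probability at least $1-\delta$
none does. Every tree then satisfies
\[
\sum_n\alpha_n(Z_n+Z'_n)\le2A\ln(4/\delta)+2\ln(4L)\sum_n2m_n
=2A\ln(4/\delta)+4LH\ln(4L).
\]
The rest of the proof holds for each tree, so the last claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:reg}]
Fix a node and draw $N+1$ points, with node losses $f_1,\dots,f_{N+1}$. Each
$f_i$ is convex, nonnegative and $\frac14$-smooth. Pinsker's inequality gives
$\|\nabla f_i\|_2^2\le f_i/2$. Let $\bar w$ minimize $\|w\|_2^2+\sum_if_i(w)$,
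and let $w^{(i)}$ minimize the same objective without $f_i$. The latter
objective is $2$-strongly convex and has gradient $-\nabla f_i(\bar w)$ at
$\bar w$. Hence $\|w^{(i)}-\bar w\|_2\le\|\nabla f_i(\bar w)\|_2/2$, and
smoothness gives
\[
f_i(w^{(i)})\le f_i(\bar w)
+\big(\tfrac12+\tfrac1{32}\big)\|\nabla f_i(\bar w)\|_2^2\le2f_i(\bar w).
\]
Average over $i$, compare $\bar w$ with $w_n^*$ and take expectations:
\[
\E_{\rm train}\E\ell_n(\hat w_n)\le2\E\ell_n(w_n^*)+2W^2/(N+1).
\]
Summing with weights $\alpha_n$ and using \eqref{eq:A} gives
$\E_{\rm train}\E\cL(\hat w)\lesssim\E\cL(w^*)+\rho^2$. Lemma~\ref{lem:det} and
Jensen's inequality finish the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
For large $C_0$ the hypotheses imply $W\ge1$ and $N\ge L$.

{\bf Parameters}: Let $K$ be the power of two with $k<K\le2k$. Let $T\ge2$ be a
power of two with $B:=2TK\le s$. For regret, require also $T^2\le K$. The value
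$T=2$ is always allowed, and it is used for (b). For (a), take the largest
allowed $T$, so that $\log_2T\gtrsim\Lambda$.

The set of \emph{sizes} is $\{1,2,4,\dots,K\}$ for XMAD and
$\{2T,4T,\dots,K\}$ for regret. Its cardinality $J$ satisfies
$\frac12\log_2K\le J\le\min\{K,H\}$. Put
\[
d=\Big\lceil\frac{4NB}{JL\log_2T}\Big\rceil,\qquad
\gamma=W\sqrt{\frac T{160d}},\qquad \Gamma=2+\ln(2LN^2)\lesssim\ln N .
\]
As $\log_2T\le2\ln(es)$, the argument of the ceiling is at least $4TW^2$.
Therefore
\begin{equation}\label{eq:gamma}
d\ge T,\qquad\gamma\le1,\qquad
\gamma^2\ge\frac{W^2JL\log_2T}{2560\,NK}\gtrsim\rho^2\log_2T .
\end{equation}
Also $\rho\ge W/\sqrt N$, so $N\gamma$ exceeds any prescribed constant once
$C_0$ is large enough.

{\bf Labels}: Call the $L/B$ subtrees with $B$ leaves \emph{blocks}. Given a
block and a size $m$, cut the block into subtrees with $4m$ leaves, and cut each
of these into consecutive quarters $S_1,\dots,S_4$. The first label of $S_2$ is
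an \emph{anchor}. The nodes with label sets $S_1$ and $S_3\cup S_4$ are
\emph{candidates}. Their \emph{marked} labels are $S_1$ and $S_3$ respectively.

The parent of every candidate lies above an anchor. A candidate is a left child
with $m$ labels or a right child with $2m$ labels, so a node is a candidate for
at most one size. The block has $TK/m$ candidates. Partition them into
\emph{teams} $0,\dots,T-1$, each having $K/m$ candidates and $K$ marked labels.

{\bf Distributions}: An \emph{atom} is a triple (block, $m$, $i$), where $m$ is
a size and $1\le i\le d$. The number of atoms is $Q=JdL/B\ge4N/\log_2T$. A
\emph{table} $\theta$ assigns to each atom either nothing or one \emph{boosted}
team in $\{1,\dots,T-1\}$. It is \emph{admissible} if, for each block and size,
every team is boosted by at most $5d/T$ atoms. The table that boosts nothing is
written $\emptyset$.

A point of the distribution $\mathcal D_\theta$ is generated from a uniform
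atom and an independent mask $\mu\in\{0,1\}^T$. Here $\mu_0=0$ and the other
bits are independent and fair. Team $j$ is \emph{off} if $\mu_j=1$ and
\emph{on} otherwise. In the atom's block and at the atom's size, the vector
$y^\theta$ gives relevance $1$ to the anchors. It gives the marked labels of
team $j$ relevance
\[
\begin{cases}
0&\text{if $j$ is off},\\
\sigma(\gamma)&\text{if $j=0$},\\
\sigma(2\gamma)&\text{if $j$ is on and boosted},\\
\sigma(0)&\text{otherwise.}
\end{cases}
\]
All other labels have relevance $0$, so at most $B\le s$ are relevant. The
feature vector is
\[
x=\tfrac12\big(\xi/\sqrt H,\ \mathbf e_m,\ \mu/\sqrt T,\ \mathbf e_i\big),
\]
where $\xi$ lists the $\pm1$ turns from the root to the block, and
$\mathbf e_m\in\mathbb R^J$, $\mathbf e_i\in\mathbb R^d$ are coordinate
vectors. It has norm at most $1$ and does not depend on $\theta$.

{\bf Models}: For admissible $\theta$ define $w^\theta$ as follows. A node at or
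above a block root reads the coordinate of $\xi$ for its own depth. Its logit
is $\Gamma$ if that turn agrees with its own and $-\Gamma$ otherwise. This
needs norm $2\Gamma\sqrt H$.

A node $n$ strictly inside a block reads a constant $c_{n,m}$ from
$\mathbf e_m$. If $n$ is a candidate at size $m$, then $c_{n,m}$ is $\gamma$
for team $0$ and $0$ for the other teams. Otherwise, at size $m$ the target
$z_n$ has a fixed value in $\{0,1\}$ whenever $u_n>0$. Set $c_{n,m}=2\Gamma$ if
that value is $1$ and $c_{n,m}=-2\Gamma$ if it is $0$. The choice is arbitrary
if $u_n$ is always $0$.

If $n$ is a candidate of team $j$ at some size $m'$, two terms are added to its
logit at every point. One is $-\Gamma\mu_j$. The other is read from
$\mathbf e_i$. It equals $2\gamma$ if the atom (block of $n$, $m'$, $i$) boosts
$j$, and $0$ otherwise. Thus
\[
\|w^\theta_n\|_2^2\le4\big(4\Gamma^2J+\Gamma^2T+4\gamma^2\cdot5d/T\big)
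\le4\Gamma^2(4H+T)+W^2/2 .
\]
Since $T\le s/k$, the model is $W$-bounded for large $C_0$.

At a point of $\mathcal D_\theta$, each candidate of the current block and size
whose team is on is predicted exactly. Every other node with $u_n>0$ has
$z_n\in\{0,1\}$, and its logit has the correct sign and absolute value at least
$\Gamma-2$. Hence
\begin{equation}\label{eq:fit}
\cL(w^\theta;x,y^\theta)\le2Le^{2-\Gamma}=N^{-2}.
\end{equation}

{\bf Separation}: Fix an atom and a mask in which team $j\ge1$ is on. Let $y$ be
the relevance vector with no boost, and $y'$ the one with $j$ boosted. For any
single prediction, its errors against these two vectors satisfy
\begin{equation}\label{eq:sep}
F(y)+F(y')\ge\gamma/20 .
\end{equation}
Note that $\sigma(2\gamma)-\sigma(\gamma)\ge\gamma\sigma'(2)\ge\gamma/10$. For
XMAD, $y$ and $y'$ differ by at least $\gamma/10$ on $K\ge k$ labels, and
\eqref{eq:sep} follows from the triangle inequality.

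For regret, the number of anchors is $a=TK/(2m)\le K/4\le k/2$. The best total
relevances of $k$ labels under $y$ and $y'$ are $a+(k-a)\sigma(\gamma)$ and
$a+(k-a)\sigma(2\gamma)$. By concavity of $\sigma$ on $[0,\infty)$, every label
other than an anchor has $y_l+y'_l\le2\sigma(\gamma)$. So any $k$ labels
collect at most $2a+2(k-a)\sigma(\gamma)$ from $y+y'$. The two regrets sum to
at least $\frac{k-a}k(\sigma(2\gamma)-\sigma(\gamma))\ge\gamma/20$.

{\bf Part (b)}: With $T=2$ every table is admissible and $Q\ge4N$. Let each
atom boost team $1$ independently with probability $1/2$. With probability at
least $\frac34\cdot\frac12$, the test atom is absent from the training set and
team $1$ is on. On this event, given the training set, the test features and
the algorithm's randomness, the test vector is equally likely to be $y$ or
$y'$. By \eqref{eq:sep}, the expected error averaged over $\theta$ is at least
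$\frac38\cdot\frac\gamma{40}$. Some table attains this average, and
\eqref{eq:gamma} and \eqref{eq:fit} give (b).

{\bf Part (a) when $\sqrt\epsilon\le\gamma$}: Draw the training set from
$\mathcal D_\emptyset$ and condition on its atoms. At least half of all atoms
occur at most $2N/Q\le\frac12\log_2T$ times. Call these \emph{rare}. For a rare
atom, each team $j\ge1$ is off in all its occurrences with probability at least
$T^{-1/2}$, independently. Some team has this property with probability at
least $1-e^{-(T-1)/\sqrt T}\ge1/2$. In that case let the atom select one such
team uniformly at random.

The selections are independent across atoms, and by symmetry a given team is
selected with probability at most $2/T$. Whenever more than $5d/T$ atoms of one
block and size select the same team, cancel those selections. The remaining
ones form an admissible table $\theta$. Given one atom's selection, Markov's
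inequality shows that, with probability at least $1/2$, at most $4d/T$ other
atoms of its block and size select the same team. Its selection then survives,
since $d\ge T$. The fraction of atoms with a boost therefore has mean at least
$1/8$. So it is at least $1/16$ with probability at least $1/16$.

A boosted team is off at every training occurrence of its atom. Hence
$y^\theta=y^\emptyset$ on the training set, and \eqref{eq:fit} shows that
$w^\theta$ has training error at most $N^{-2}\le\epsilon$. Now take a test point
whose atom has a boost and whose boosted team is on. By \eqref{eq:fit} and
Lemma~\ref{lem:det}, beam search with $w^\theta$ has $F(y^\theta)\lesssim1/N$.
By \eqref{eq:sep}, it has $F(y^\emptyset)\ge\gamma/40$ for large $C_0$. Such
test points have probability at least $1/32$. Thus
$\E F\gtrsim\gamma\gtrsim\sqrt\epsilon+\rho\sqrt\Lambda$.

{\bf Part (a) when $\sqrt\epsilon>\gamma$}: Repeat the construction with
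$\gamma'=\sqrt\epsilon/2\in(\gamma/2,1)$ in place of $\gamma$, and draw the data
from $\mathcal D_\emptyset$. Let $\theta$ boost team $1$ at every atom. Realize
this table by setting $c_{n,m}=2\gamma'$ for the candidates of team $1$, with
no weight on $\mathbf e_i$. The model is again $W$-bounded, and \eqref{eq:fit}
and \eqref{eq:sep} hold with $\gamma'$.

Against $y^\emptyset$, each candidate of team $1$ has loss
$\KL(\frac12\|\sigma(2\gamma'))\le\gamma'^2/2$ when it is on. The weights
$\alpha_n$ of these candidates sum to at most $2K/k\le4$, and all remaining
losses sum to at most $N^{-2}$. The training error is therefore at most
$N^{-2}+\epsilon/2\le\epsilon$. Team $1$ is on for half of the test points, and
there $F(y^\emptyset)\ge\gamma'/40$ as before. Hence
$\E F\gtrsim\sqrt\epsilon\gtrsim\sqrt\epsilon+\rho\sqrt\Lambda$.
\end{proof}

\end{document}
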